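# A Middle-Third Law for Adaptive Change Point Estimation in High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive procedures for a high-dimensional mean change run a max-$L_2$ and a max-$L_\infty$ CUSUM test, and report the location proposed by the test with the smaller $p$-value. We ask whether a change detected in this way is also dated correctly. For the unweighted procedure of Wang, Liu and Feng (2025), this holds for every signal if and only if the change lies in the middle third of the sample. An earlier change can be dated anywhere between its true position and $n/3$, even when both $p$-values vanish and the discarded estimator is consistent. The weighted procedure never fails in this way. The cause is a winner's curse among the series. We quantify it by deriving the limit distribution of the max-$L_\infty$ estimators, including for signals of the same order as the detection threshold. The limit is an exponential tilt of the classical argmax law. It has an explicit density and yields a confidence interval that requires no knowledge of the sparsity.

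## 1 Introduction

When a test finds a structural break in a large panel, the next step is usually to estimate its date and match it with an external event. A very small $p$-value is commonly taken as a sign that the date can be trusted. This paper determines when that inference is justified.

We observe $p$-dimensional vectors
$$
X_i=\mu_0+\delta\,\mathbb I(i>\tau)+\epsilon_i,\qquad i=1,\dots,n,
$$
where the noise is stationary and $\tau=\lfloor nt\rfloor$ for a fixed $t\in(0,1)$. With $S_k=\sum_{i\le k}X_i$ and long-run variance estimators $\hat\sigma_j^2$, the componentwise CUSUM statistics are
$$
C_{\gamma,j}(k)=\Big\{\frac kn\Big(1-\frac kn\Big)\Big\}^{-\gamma}\,\frac{S_{kj}-(k/n)S_{nj}}{\sqrt n\,\hat\sigma_j},\qquad \gamma\in\{0,1/2\}.
$$
Maximizing $|C_{\gamma,j}(k)|$ over $j$ and $k$ gives the max-$L_\infty$ tests of Jirak (2015) and Yu and Chen (2021), which target sparse changes. Wang and Feng (2023) combined them with a quadratic test for dense changes. For dependent data, Wang, Liu and Feng (2025) combined them with a bias-corrected max-$L_2$ test, and estimated $\tau$ by the maximizer of whichever statistic has the smaller $p$-value.

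The distribution theory of several other location estimators is well developed. The univariate limit is the argmax of a drifted Brownian motion (Yao, 1987; Bai, 1994). High-dimensional limit laws are available for quadratic criteria (Bai, 2010; Wang and Shao, 2023) and for refitting methods (Kaul et al., 2021; Chen, Wang and Wu, 2022). For the max-$L_\infty$ estimators we know only of upper bounds. Yu and Chen (2021) obtained rates involving logarithmic factors, and Wang, Zhou, Liu and Feng (2026) obtained rates under general temporal dependence. Such guarantees concern signals for which $n\|\delta\|_\infty^2/\log(np)$ diverges.

The tests, however, already reject when $n\|\delta\|_\infty^2$ is a constant multiple of $\log p$. In that range many series compete for the maximum, and the winner owes a fixed share of its peak to noise. We analyse this competition and make three contributions.

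1. **Detection without localization.** If $s$ series have equal jumps and the unweighted test has $p$-value $P_0\to0$, the estimated break fraction is asymptotically the point of $[\hat x,1-\hat x]$ nearest to $t$, where $\hat x=\log s/\log(sp/P_0)$.

2. **A new limit law.** For general jump vectors, we find the exact rate and limit distribution of both max-$L_\infty$ estimators below a critical noise share. The classical law is the case of zero noise share.

3. **The middle-third law.** The unweighted adaptive estimator is consistent for every detected signal exactly when $1/3\le t\le2/3$. The weighted one has this property for all $t$.

Some ingredients have precedents. Bleakley and Vert (2011) and Torgovitski (2015) showed that uncentered quadratic CUSUM criteria can be drawn toward the middle of the sample. That effect comes from the mean of the squared noise, whereas ours comes from selection, as in the winner's curse studied by Andrews, Kitagawa and McCloskey (2024). Exponential tilting of a leader's increment is familiar from competing particle systems (Ruzmaikina and Aizenman, 2005), and our normalizing constant is of the type studied by Piterbarg (1996).

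Section 2 treats the max-$L_\infty$ estimators and Section 3 the adaptive ones. Section 4 concludes, and the Appendix contains the proofs.

We write $x_+=\max(x,0)$ and $x_-=(-x)_+$, and $\bar\Phi$ denotes the standard normal tail. The constants $c,C>0$ may change between lines. Throughout,
$$
v=t(1-t),\qquad g(x)=\min\{x/t,\ (1-x)/(1-t)\}.
$$

## 2 max-$L_\infty$-type estimators

Let $M_\gamma=\max_{j,k}|C_{\gamma,j}(k)|$, where $1\le k<n$ if $\gamma=0$ and $\lambda_n\le k\le n-\lambda_n$ if $\gamma=1/2$. Let $(\hat j,\hat\tau_\gamma)$ attain the maximum. The $p$-values used by Wang, Liu and Feng (2025) are
$$
P_0=1-\exp\{-2p\,e^{-2M_0^2}\},\qquad P_{1/2}=1-\exp\{-e^{D_n-A_nM_{1/2}}\},
$$
where $T_n=2\log(n/\lambda_n-1)$, $A_n=\{2\log(pT_n)\}^{1/2}$ and $D_n=A_n^2+\frac12\log\log(pT_n)-\frac12\log\pi$.

Let $\sigma_j^2$ be the long-run variance of series $j$, and put
$$
a_j=\frac{\sqrt n\,v\,|\delta_j|}{\sigma_j},\qquad \mathcal A=\{j:a_j>1/\log p\},\qquad s=|\mathcal A|,\qquad L=\log p+\max_ja_j^2 .
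$$
We call the series in $\mathcal A$ *active*. We say that the jumps are *equal* if $\max_{\mathcal A}a_j-\min_{\mathcal A}a_j=o(\sqrt{\log p})$.

**Assumption 1.** $\epsilon_i=\Sigma^{1/2}\sum_{h\ge0}b_hZ_{i-h}$, where the entries $Z_{ij}$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. Moreover, $\sum_h h|b_h|<\infty$ and $b=\sum_hb_h\ne0$.

**Assumption 2.** The eigenvalues of $\Sigma$ lie in a fixed interval $[C_0,C_1]\subset(0,\infty)$.

**Assumption 3.** $\log p\asymp\log n$, and $\lambda_n\asymp n^\lambda$ for some $\lambda\in(0,1)$. Also, $L\log^4n=o(\lambda_n)$ and $\max_j|\hat\sigma_j/\sigma_j-1|=o_p(1/L)$.

Assumptions 1 and 2 describe the noise model of Wang, Liu and Feng (2025), with a weaker decay condition and with $C_0$ strictly positive. In the range of main interest, $L\asymp\log p$, the last requirement of Assumption 3 holds for any variance estimators with a uniform polynomial rate.

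**Theorem 1.** *Suppose Assumptions 1–3 hold, $t\le1/2$ and $P_0\to0$ in probability. Let $\hat x=\log s/\log(sp/P_0)$. Then*
$$
t-o_p(1)\ \le\ \hat\tau_0/n\ \le\ \max(t,\hat x)+o_p(1).
$$
*If the jumps are equal, then $\hat\tau_0/n=\max(t,\hat x)+o_p(1)$. The mirror statements hold for $t\ge1/2$.*

Thus, for equal jumps with $t<\hat x$, the reported break fraction is asymptotically a function of $s$, $p$ and the $p$-value alone.

To describe the fluctuations, set $(d_+,d_-)=(t,1-t)$ if $\gamma=0$, and $d_+=d_-=1/2$ if $\gamma=1/2$. For a two-sided standard Brownian motion $\mathbb W$, define
$$
\zeta(r)=\mathbb W(r)-d_+r_+-d_-r_-,\qquad \Gamma=\max_r\zeta(r),\qquad U=\arg\max_r\zeta(r).
$$
For $\kappa<\kappa_c:=2\min(d_+,d_-)$, let $Q_\kappa$ be the tilted law
$$
Q_\kappa f=\frac{\mathbb E\{f(U)e^{\kappa\Gamma}\}}{\mathbb Ee^{\kappa\Gamma}} .
$$
The noise share of the winning peak, and an asymptotic upper bound for it, are
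$$
\hat\kappa=1-\frac{a_{\hat j}}{v^\gamma M_\gamma},\qquad \bar\kappa=\frac{\sqrt{2v\log s}}{v^\gamma M_\gamma}.
$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, $P_\gamma\to0$ in probability, and $\Pr(\bar\kappa\le\kappa_0)\to1$ for some $\kappa_0<\kappa_c$. Then*
$$
U_n=v^{2\gamma-2}M_\gamma^2\,(\hat\tau_\gamma-\tau)/n
$$
*is bounded in probability, and for every bounded Lipschitz function $f$,*
$$
\mathbb E\{f(U_n)\mid\hat j\}-Q_{\hat\kappa}f\ \stackrel p\to\ 0 .
$$
*In particular, $U_n\stackrel d\to Q_\kappa$ whenever $\hat\kappa\stackrel p\to\kappa$. Moreover, $-o_p(1)\le\hat\kappa\le\bar\kappa+o_p(1)$, and $\hat\kappa=\bar\kappa+o_p(1)$ for equal jumps.*

For $\gamma=0$, the condition on $\bar\kappa$ says that $\hat x$ stays below $\min(t,1-t)$ by a fixed margin. By Theorem 1, the constant $\kappa_c$ cannot be increased. For $\gamma=1/2$, the condition is automatic if $s\le p^{1-c}$. For either $\gamma$, the untilted law $Q_0$ applies if $s=p^{o(1)}$ or $\max_ja_j^2/\log p\to\infty$.

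**Proposition 2.1.** *Let $h(c,r)=c\,e^{c^2r/2}\bar\Phi(c\sqrt r)$ for real $c$. The density of $Q_\kappa$ is*
$$
q_\kappa(\pm r)=\frac{2d_\pm}{N_\kappa}\,e^{-d_\pm^2r/2}\{h(2-d_\pm-\kappa,r)-h(d_\pm-\kappa,r)\},\qquad r>0,
$$
*where*
$$
N_\kappa=\frac{8d_+d_-(1-\kappa)}{(2-\kappa)(2d_+-\kappa)(2d_--\kappa)} .
$$
*If $d_\pm=1/2$, the absolute error under $Q_\kappa$ is stochastically increasing in $\kappa$ and has mean $2/(1-\kappa)+2/(2-\kappa)$.*

At $\kappa=0$ this is the known density of Yao (1987) and Stryhn (1996).

## 3 Adaptive estimators

Let $W(k)=\|S_k-(k/n)S_n\|^2/(n\sqrt p)$, let $\mu_k$ be its mean when $\delta=0$, and let $\hat\mu_k$ estimate $\mu_k$. The max-$L_2$ statistic is $S_{n,p}=\max_k\{W(k)-\hat\mu_k\}$, with maximizer $\hat\tau_S$. Its $p$-value is $P_S=1-F_V(S_{n,p}/\hat\omega)$. Here $\hat\omega>0$ is a scale estimator, and $F_V$ is the distribution function of the maximum of a centered Gaussian process $V$ with covariance $x^2(1-x')^2$ for $0\le x\le x'\le1$.

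The two estimators of Wang, Liu and Feng (2025) are
$$
\hat\tau=\begin{cases}\hat\tau_S,&P_S<P_0,\\ \hat\tau_0,&\text{otherwise},\end{cases}
\qquad
\hat\tau^\dagger=\begin{cases}\hat\tau_S,&P_S<P_{1/2},\\ \hat\tau_{1/2},&\text{otherwise}.\end{cases}
$$

**Assumption 4.** $\hat\omega+1/\hat\omega=O_p(1)$, and the errors $e_k=\hat\mu_k-\mu_k$ satisfy
$$
|e_\tau|+\max_{k\ne\tau}\frac{|e_k-e_\tau|}{(|k-\tau|/n)^{1/2}}=O_p(1).
$$

The true nuisance parameters satisfy the estimation requirements of Assumptions 3 and 4, so the failure described below is not caused by estimating them. Assumption 4 also holds for the estimators in Theorem 2 of Wang, Zhou, Liu and Feng (2026), under its conditions. That theorem gives consistency of $\hat\omega$ and uniform consistency of the centering. Away from the endpoints, and up to a superpolynomially small truncation error, their $e_k$ is a quadratic in $k/n$. A uniform bound therefore implies a Lipschitz bound.

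**Proposition 3.1.** *Suppose Assumptions 1, 2 and 4 hold, and let $\Theta=n\|\delta\|^2/\sqrt p$. Then $\log(1/P_S)=O_p(1+\Theta^2)$. If $\Theta\to\infty$, then also*
$$
\Theta^2=O_p\{\log(1/P_S)\},\qquad |\hat\tau_S-\tau|/n=O_p(\Theta^{-2}+\Theta^{-1}p^{-1/2}).
$$

The term $\Theta^{-2}$ agrees with the rate that Wang and Shao (2023) obtained for their estimator with independent observations.

Put $P_{\min}=\min(P_S,P_0)$ and $P^\dagger_{\min}=\min(P_S,P_{1/2})$. A Cauchy combination $p$-value is at least the smaller of its two components. The results below therefore cover every signal for which the combined $p$-value vanishes.

**Theorem 3.** *Suppose Assumptions 1–4 hold.*

*(i) If $1/3\le t\le2/3$ and $P_{\min}\stackrel p\to0$, then $\hat\tau/n\stackrel p\to t$. If moreover $1/3<t<2/3$, then*
$$
\min\{\log(1/P_{\min}),\,p\}\cdot|\hat\tau-\tau|/n=O_p(1).\tag{1}
$$

*(ii) If $t<1/3$ and $P_{\min}\stackrel p\to0$, then $t-o_p(1)\le\hat\tau/n\le1/3+o_p(1)$.*

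*(iii) Let $t<x<1/3$. Suppose that $s=\lceil\sqrt p\,(\log p)^{-3/4}\rceil$ series have jumps*
$$
|\delta_j|=\sigma_j\,\frac{1-2x}{2t\sqrt{x(1-x)}}\sqrt{\frac{\log p}{n}},
$$
*and the others have none. Then*
$$
P_S\stackrel p\to0,\qquad P_0=p^{-(1-3x)/(2x)+o_p(1)},\qquad \hat\tau_S/n\stackrel p\to t,\qquad\text{but}\qquad \hat\tau/n\stackrel p\to x .
$$

*The mirror images of (ii) and (iii) hold for $t>2/3$.*

The constant $1/3$ has a short explanation. At the detection scale, the max-$L_\infty$ test can have the smaller $p$-value only if $s\le p^{1/2+o(1)}$. In that case $\hat x\le\log s/\log(sp)\le1/3+o(1)$.

**Remark 3.1.** In part (iii), $n\|\delta\|^2/\sqrt p\to\infty$. Hence the consistency assertion in Theorem 7 of Wang, Liu and Feng (2025) fails for $\hat\tau$, even if its condition $n\|\delta\|^2\to\infty$ is strengthened to this one. For example, with $t=0.1$ and $x=0.25$, a change at $0.1n$ is dated at $0.25n$ with $P_0=p^{-1/2+o_p(1)}$.

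The weighted estimator is safe at every location, although its error is still inflated by selection. Let $c_\alpha(\kappa)$ be the $(1-\alpha)$-quantile of the absolute error under $Q_\kappa$ with $d_\pm=1/2$. Define
$$
\tilde\kappa=\min\Big\{\frac{\sqrt{\log p}}{M_{1/2}},\frac1{\sqrt2}\Big\},\qquad
\mathcal I_\alpha=\Big[\hat\tau^\dagger\pm c_\alpha(\tilde\kappa)\,\frac{\hat\tau^\dagger(n-\hat\tau^\dagger)}{nM_{1/2}^2}\Big].
$$

**Theorem 4.** *Suppose Assumptions 1–4 hold and $P^\dagger_{\min}\stackrel p\to0$. For every $t\in(0,1)$, (1) holds with $\hat\tau^\dagger$ and $P^\dagger_{\min}$ in place of $\hat\tau$ and $P_{\min}$. Furthermore,*
$$
\limsup_n\ \Pr(P_{1/2}\le P_S,\ \tau\notin\mathcal I_\alpha)\le\alpha .
$$
*There are signals for which $\Pr(P_{1/2}\le P_S)\to1$ and $\Pr(\tau\notin\mathcal I_\alpha)\to\alpha$.*

The interval $\mathcal I_\alpha$ is meant for the case in which the max-$L_\infty$ estimator is selected. The correction can be substantial: the limit law has mean absolute value about $8.38$ at $\kappa=1/\sqrt2$, compared with the classical value $3$.

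## 4 Conclusion

Selecting a location estimator by its $p$-value is reliable for the weighted max-$L_\infty$ statistic. For the unweighted statistic it is reliable over all signals only in the middle third of the sample. In both cases, competition among the series changes the limit law, which matters for confidence intervals.

Several questions remain. We have not derived the fluctuations of $\hat\tau_0$ at or beyond the critical noise share, and Assumption 2 excludes strong common factors. The results are asymptotic in $\log p$, and we have not studied their finite-sample accuracy.

## 5 Appendix

### 5.1 Notation

Let $R$ be the correlation matrix of $\Sigma$. Multiply each series by a sign so that its CUSUM has nonnegative drift. After this change, $R$ and its principal submatrices still have eigenvalues in $[c,C]$.

Let $B_1,\dots,B_p$ be standard Brownian bridges with cross-correlation matrix $R$. Set $w(x)=[v/\{x(1-x)\}]^\gamma$ and
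$$
G_j(x)=w(x)\{B_j(x)+a_jg(x)\}.
$$
Here $x\in[0,1]$ if $\gamma=0$, and $x\in[\lambda_n/n,1-\lambda_n/n]$ if $\gamma=1/2$. Put $y_j=G_j(t)$ and $\beta_j=B_j-B_j(t)g$. Then $y\sim N(a,vR)$, the family $(\beta_j)$ is independent of $y$, and
$$
G_j=w\,(y_jg+\beta_j).\tag{2}
$$

Let $H_j=\sup_xG_j(x)$ and $H=\max_{j\in\mathcal A}\sup_x|G_j(x)|$, and let $m$ be a median of $H$. Gaussian concentration gives $H=m+O_p(1)$. Also $\max_{\mathcal A}a_j\le m=O(\sqrt L)$, by Lemma 5.2.

The *restricted estimator* $(\hat j,\hat t)$ maximizes $|C_{\gamma,j}(nx)|$ over active series only. By Lemma 5.1,
$$
|G_{\hat j}(\hat t)|\ge H-o_p(1/m).\tag{3}
$$
Put $v_0=1/4$ and $v_{1/2}=v$. If $P_\gamma\stackrel p\to0$, Lemma 5.3 shows that the restricted and unrestricted estimators agree with probability tending to one, that $v^\gamma M_\gamma=m+O_p(1)$, and that
$$
m^2\ge\{2+o(1)\}\,v_\gamma\log p.\tag{4}
$$
Sections 5.2 and 5.3 treat the restricted estimator and use (4) in place of $P_\gamma\stackrel p\to0$. This allows us to reuse them in Section 5.5.

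### 5.2 Proof of Theorem 1

Consider the functions $\psi(x)=\alpha g(x)+z\sqrt{x(1-x)}$ with $\alpha,z\ge0$ not both zero. Each is concave, and strictly increasing on $[0,t]$. For $x\ge t$, its right derivative satisfies
$$
\psi(x)+(1-x)\psi'(x+)=\frac z2\sqrt{\frac{1-x}{x}}.\tag{5}
$$
Suppose that $\max\psi=1$. At a maximizer $x_0$ we have $\psi'(x_0+)\le0$, with equality if $x_0>t$. Thus (5) gives
$$
x_0=\max\{t,\ z^2/(z^2+4)\}.\tag{6}
$$
The functions with $\max\psi=1$ form a compact family. Near-maximizers are therefore close to $x_0$, uniformly over the family.

Partition $\mathcal A$ into at most $1+1/\varepsilon_n$ classes, within each of which $a_j$ varies by at most $\varepsilon_nm$. If $\varepsilon_n\to0$ slowly enough, Lemma 5.5 and (4) apply to all classes simultaneously. For the class $\mathcal B$ containing $\hat j$, uniformly in $x$,
$$
\frac1m\max_{j\in\mathcal B}|G_j(x)|=\frac{a_{\hat j}}m\,g(x)+\frac{\sqrt{2\log|\mathcal B|}}m\sqrt{x(1-x)}+o_p(1).
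$$
By (3), the maximum of the left side is $1+o_p(1)$ and is attained at $\hat t$ up to $o_p(1)$. Hence (6) yields
$$
\hat t=\max\Big\{t,\ \frac{\log|\mathcal B|}{\log|\mathcal B|+2m^2}\Big\}+o_p(1).\tag{7}
$$
Now $|\mathcal B|\le s$, and for equal jumps we may take $\mathcal B=\mathcal A$. Finally, $\log(p/P_0)=2m^2\{1+o_p(1)\}$ when $P_0\stackrel p\to0$. The case $t\ge1/2$ follows by the reflection $x\mapsto1-x$. ∎

### 5.3 Proof of Theorem 2

Besides (4), we use only the condition
$$
\limsup_n\ \sqrt{2v\log s}/m<\kappa_1<\kappa_c\le1\tag{8}
$$
for some $\kappa_1$. All indices now range over $\mathcal A$. Put $\ell=m/v$ and $\hat U=\ell^2(\hat t-t)$. Since $U_n=\{1+o_p(1)\}\hat U+o_p(1)$, it suffices to study $\hat U$.

By Lemma 5.2, $\max_j\sup_x(-G_j)\le\sqrt{2v_\gamma\log s}+o_p(m)$. Since $\kappa_c\le(v/v_\gamma)^{1/2}$, this is below $(1-c)m$ with probability tending to one. We may therefore drop the absolute value in (3).

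We compare $\hat j$ with an idealized winner. Let $(\Gamma_j^*,U_j^*)$ be i.i.d. copies of $(\Gamma,U)$, independent of $y$, and let $j^*$ maximize $\ell y_j+\Gamma_j^*$.

**Step 1. Both winners belong to a set of bounded size.** Fix $\varepsilon\in(0,1)$, let $u_1$ be an $\varepsilon$-quantile of $H$, and put $u=u_1-1/\ell$. Then $u=m+O(1)$, and (3) gives $\Pr(H_{\hat j}>u)\ge1-\varepsilon-o(1)$.

Write $\Lambda(z)=\sum_j\Pr(y_j>z)$. Since $\Pr(\max_jy_j\le u_1)\ge\varepsilon$, Lemma 5.4 gives $\Lambda(u_1)\le C/\varepsilon$.

Let $z_s=\sqrt{2\log s}$, so that $\bar\Phi(z_s)\le1/s$. The normal hazard rate at $z$ is at most $1+z_+$. Applying this from the point $\min(z,z_s)$ gives, for all real $z$ and $h\ge0$,
$$
\bar\Phi(z-h)\le\{\bar\Phi(z)+1/s\}\exp\int_0^h\{1+(z_s-r)_+\}\,dr .
$$
Let $\bar u=u_1/\sqrt v$ and $h\le\bar u$. On $[0,h]$ we have $(z_s-r)_+\le(z_s/\bar u)(\bar u-r)$, and also $\int_0^h(\bar u-r)\,dr\ge h\bar u/2$. Summing over $j$ and using (8), we obtain for large $n$
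$$
\Lambda(z)\le(1+C/\varepsilon)\exp\{\kappa_1(u_1^2-z^2)/(2v)\},\qquad 0\le z\le u_1 .
$$
Define $\Delta(z)=(u^2-z_+^2)/(2v)$ and $\mathcal T_K=\{j:\Delta(y_j)\le K\}$. As $u_1^2-u^2=O(1)$,
$$
\mathbb E|\mathcal T_K|\le C_\varepsilon e^{\kappa_1K}\qquad\text{for all }K\ge0.\tag{9}
$$
For $K\ge u^2/(2v)$, this bound follows directly from $|\mathcal T_K|\le s$ and (8).

Apply Lemma 5.6 on the shells $k<\Delta(y_j)\le k+1$. For integer $K$,
$$
\sum_j\Pr(j\notin\mathcal T_K,\ H_j>u)\le C_\varepsilon\sum_{k\ge K}(2+k)e^{-(\kappa_c-\kappa_1)k}+CsT_nu\,e^{-u^2/(2v)}.
$$
The last term vanishes by (4) and (8). For large $K$, therefore, $\Pr(\hat j\in\mathcal T_K)\ge1-2\varepsilon-o(1)$.

If $\mathcal T_K$ is nonempty and $n$ is large, then $\ell y_{j^*}+\Gamma^*_{j^*}\ge\ell u-2K$. Since $\Pr(\Gamma>z)\le2e^{-\kappa_cz}$, for $y_j\le u$ we have
$$
\Pr(\ell y_j+\Gamma_j^*\ge\ell u-2K\mid y)\le2e^{2K}\exp\{-\kappa_c(m/u)\Delta(y_j)\}.
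$$
The same summation over shells applies. Hence, for some fixed $K'\ge K$, the set $\mathcal T=\mathcal T_{K'}$ contains both winners with probability at least $1-3\varepsilon-o(1)$. Moreover,
$$
\mathbb E|\mathcal T|=O(1),\qquad\max_{j\in\mathcal T}|y_j-m|=O_p(1).\tag{10}
$$

Put $\kappa_j=1-a_j/m\in[0,1]$. Since $\max_j(y_j-a_j)\le\sqrt{2v\log s}+O_p(1)$, (10) implies
$$
\max(\kappa_{\hat j},\kappa_{j^*})\le\sqrt{2v\log s}/m+o_p(1).\tag{11}
$$
For equal jumps, the reverse bound on $\kappa_{\hat j}$ follows from $H\ge\max_jy_j$ and Lemma 5.5. As $\hat\kappa=\kappa_{\hat j}+o_p(1)$, this proves the last sentence of the theorem.

**Step 2. The real and idealized competitions agree.** Define
$$
\zeta_j(r)=\ell\{G_j(t+r/\ell^2)-y_j\}.
$$
Condition on $y$, and consider an index with $y_j/m\to1$. The right and left derivatives of $wg$ at $t$ are $-d_+/v$ and $d_-/v$. By (2), $\zeta_j$ converges in distribution to $\zeta$, uniformly on compact sets.

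Distant values of $r$ do not matter. Indeed, $w(x)g(x)\le1-c|x-t|$, so the drift of $\zeta_j$ is at most $-c|r|$. The noise part of $\zeta_j(r)$, divided by $|r|$, is uniformly small in probability on $|r|\ge K$ when $n\to\infty$ and then $K\to\infty$. For $x\in[t/2,(1+t)/2]$, this is the law of large numbers for Brownian motion. Elsewhere it follows from $\sup w|\beta_j|=O_p(\sqrt{\log\log n})=o_p(\ell)$.

It follows that $\max_{j\in\mathcal T}\sup_r\zeta_j(r)=O_p(1)$, and likewise $\max_{j\in\mathcal T}\Gamma_j^*=O_p(1)$. For large $K''$, at a further cost of $\varepsilon$ in probability, both winners lie in
$$
\mathcal T'=\{j\in\mathcal T:\ y_j\ge\max_iy_i-K''/\ell\}.
$$

Fix $\varrho>0$. Each $j$ has at most $C/\varrho^2$ indices $i\ne j$ with $|R_{ij}|>\varrho$. Given $y_j$, each such $y_i$ has a bounded density. The probability that $\mathcal T'$ contains such a pair is therefore at most
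$$
CK''\,\mathbb E|\mathcal T|/(\varrho^2\ell)\to0 .
$$

Thus $\mathcal T'$ has bounded size in probability, and its pairwise correlations vanish in probability. Take any sequence of values of $y$ along which these properties and (10) hold deterministically. Pass to a subsequence on which $|\mathcal T'|$ is constant and the offsets $\ell(y_j-\max_iy_i)$, $j\in\mathcal T'$, converge. The processes $\zeta_j$, $j\in\mathcal T'$, then converge jointly to independent copies of $\zeta$.

With the offsets added, the limit has an almost surely unique maximizer in $(j,r)$, because $\Gamma$ has a continuous law. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) applies to the near-maximizer in (3). Since $\varepsilon$ is arbitrary, $\hat U$ and $\Gamma^*_{j^*}$ are bounded in probability, and
$$
\mathbb Ef_{\hat j}(\hat U)-\mathbb Ef_{j^*}(U^*_{j^*})\to0\tag{12}
$$
for every array of uniformly bounded, uniformly Lipschitz functions $f_j$.

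**Step 3. The tilt.** Let $\eta=R^{-1}(y-a)$, with $R$ restricted to $\mathcal A$. Since $\operatorname{cov}(\eta_j,y_j)=v=\operatorname{var}(y_j)$, the centered Gaussian variable $\eta_j-(y_j-a_j)$ is independent of $y_j$. Its variance is bounded. A union bound and (10) give $\max_{j\in\mathcal T}|\eta_j-m\kappa_j|=O_p(1)$, and hence
$$
\eta_{j^*}=m\kappa_{j^*}+O_p(1).\tag{13}
$$

Let $Y_j=\max_{i\ne j}(\ell y_i+\Gamma_i^*)$, and define
$$
\pi_j=\Pr(\ell y_j>Y_j),\qquad \pi_j(z,r)=\Pr(\ell y_j+z>Y_j,\ |\eta_j-m\kappa_j|\le r).
$$
Shifting the single coordinate $y_j$ by $z/\ell$ leaves $Y_j$ unchanged and moves $\eta_j$ by $O(z/\ell)$. The likelihood ratio of this shift is
$$
\exp\{z\eta_j/m-z^2(R^{-1})_{jj}/(2v\ell^2)\}.
$$
For fixed $K$, uniformly in $j$ and $0\le z\le K$, it follows that
$$
\{1-o(1)\}\,e^{\kappa_jz}\,\pi_j(0,\sqrt m-1)\le\pi_j(z,\sqrt m)\le\{1+o(1)\}\,e^{\kappa_jz}\,\pi_j .
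$$
The events $\{\ell y_j>Y_j\}$ are disjoint, and each implies $j^*=j$. So $\sum_j\pi_j\le1$, and (13) gives $\sum_j\{\pi_j-\pi_j(0,\sqrt m-1)\}\to0$.

Conditioning on $(\Gamma_j^*,U_j^*)$ and using (13) again, we obtain, for uniformly bounded $f_j$,
$$
\mathbb E\{f_{j^*}(U^*_{j^*});\ \Gamma^*_{j^*}\le K\}=\sum_j\pi_j\,\mathbb E\{f_j(U)e^{\kappa_j\Gamma};\ \Gamma\le K\}+o(1).
$$
Take $f_j=\chi_j\,(f-Q_{\kappa_j}f)$ if $\kappa_j\le\kappa_1$, and $f_j=0$ otherwise, where the $\chi_j\in[-1,1]$ are arbitrary constants. Then $\mathbb E\{f_j(U)e^{\kappa_j\Gamma}\}=0$, so
$$
|\mathbb Ef_{j^*}(U^*_{j^*})|\le C\Pr(\Gamma^*_{j^*}>K)+C\,\mathbb E(e^{\kappa_1\Gamma};\Gamma>K)+o(1).
$$
Letting $K\to\infty$ and using (12) gives $\mathbb Ef_{\hat j}(\hat U)\to0$.

Choose $\chi_j$ as the sign of $\mathbb E\{f(\hat U)\mid\hat j=j\}-Q_{\kappa_j}f$. Together with (11), this yields
$$
\mathbb E\{f(\hat U)\mid\hat j\}-Q_{\kappa_{\hat j}}f\stackrel p\to0.\tag{14}
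$$
Continuity of $\kappa\mapsto Q_\kappa f$ completes the proof. ∎

### 5.4 Proofs of the propositions

**Proof of Proposition 2.1.** The maximum of a Brownian motion with drift $-d<0$ is exponential with rate $2d$. Given that it equals $z$, its location is distributed as the first passage time to $z$ of a Brownian motion with drift $d$ (Williams, 1974). The two halves of $\zeta$ are independent, so $(\Gamma,U)$ has density
$$
2d_\pm(1-e^{-2d_\mp z})\,\frac{z}{\sqrt{2\pi r^3}}\exp\Big\{-\frac{(z+d_\pm r)^2}{2r}\Big\}
$$
at $(z,\pm r)$. Multiply by $e^{\kappa z}$ and integrate in $z$, using $d_++d_-=1$ and
$$
\int_0^\infty\frac{z\,e^{-cz-z^2/(2r)}}{\sqrt{2\pi r^3}}\,dz=\frac1{\sqrt{2\pi r}}-h(c,r).
$$
This gives $N_\kappa q_\kappa$. Integrating first in $r$ shows that the two half-lines have masses $4d_+d_-/\{(2d_\pm-\kappa)(2-\kappa)\}$, whose sum is $N_\kappa$.

If $d_\pm=1/2$, the tilted law of $\Gamma$ is that of a sum of independent exponentials with rates $1-\kappa$ and $2-\kappa$. Given $\Gamma=z$, the passage time $|U|$ has mean $2z$ and increases stochastically with $z$. The remaining claims follow. ∎

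**Proof of Proposition 3.1.** In this proof, define $g$ and $v$ with $\tau/n$ in place of $t$. Let $\xi_k=n^{-1/2}\sum_i\{\mathbb I(i\le k)-k/n\}\epsilon_i$. Then
$$
W(k)-\hat\mu_k=v^2\Theta g^2(k/n)+\rho_k-e_k,
$$
where
$$
\rho_k=\frac{\|\xi_k\|^2-\mathbb E\|\xi_k\|^2}{\sqrt p}-2v\sqrt{\frac np}\,g(k/n)\,\delta^\top\xi_k .
$$
We can write $\xi_k=\Sigma^{1/2}\sum_i\theta_{k,i}Z_i$, with $\theta_0=0$ and $\|\theta_k-\theta_l\|^2\le C|k-l|/n$. Thus $\|\xi_k\|^2-\|\xi_l\|^2$ is a quadratic form in the innovations whose matrix has Frobenius norm at most $C(p|k-l|/n)^{1/2}$.

Put $\varsigma^2=1+\Theta/\sqrt p$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and sub-Gaussianity of the linear term give $\mathbb E|\rho_k-\rho_l|^4\le C\varsigma^4(|k-l|/n)^2$. Dyadic chaining then gives
$$
\mathbb E\max_{|k-\tau|\le nh}|\rho_k-\rho_\tau|\le C\varsigma\sqrt h .
$$
Taking $h=1$ shows that $S_{n,p}=v^2\Theta+O_p(\varsigma)$. Gaussian concentration, and the lower bound $\max V\ge V(1/2)$, give $-\log\{1-F_V(z)\}\sim8z^2$ as $z\to\infty$. The claims on $P_S$ follow.

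On the shell $h/2<|k-\tau|/n\le h$, the drift lies at least $c\Theta h$ below its value at $\tau$. Work on the event that the quantity in Assumption 4 is bounded by a large constant. The probability that $\hat\tau_S$ falls in this shell is then at most $C\varsigma/(\Theta\sqrt h)$. Summing over dyadic $h\ge K\varsigma^2/\Theta^2$ gives $O(K^{-1/2})$, which proves the rate. ∎

### 5.5 Proofs of Theorems 3 and 4

Suppose first that $\min(P_S,P_\gamma)\stackrel p\to0$, and let $\mathcal E=\{P_\gamma\le P_S\}$. It suffices to prove the claims along a further subsequence of any given subsequence.

**The event $\mathcal E^c$.** If $\Theta$ is bounded, Proposition 3.1 keeps $P_S$ away from zero in probability, so $\Pr(\mathcal E^c)\to0$. If $\Theta\to\infty$, it gives $|\hat\tau_S-\tau|/n=O_p(\Theta^{-2}+p^{-1})$ and $\log(1/P_S)=O_p(\Theta^2)$. Consistency and (1) therefore hold on $\mathcal E^c$, for every $t$.

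**The event $\mathcal E$.** We may assume that $\Pr(\mathcal E)$ is bounded away from zero. By Lemma 5.3, (4) holds, and on $\mathcal E$ we may use the restricted estimator. On this event, $\log(1/P_\gamma)\le Cm^2$ outside a set of vanishing probability. We claim that
$$
\limsup_n\frac{\log s}{m^2}\le\frac1{4v_\gamma}.\tag{15}
$$
This is clear if $m^2/\log p\to\infty$. Otherwise we may assume $m^2=O(\log p)$. Since $P_S\ge P_\gamma$ on $\mathcal E$, Proposition 3.1 forces $\Theta^2=O(\log p)$. Hence
$$
s\le(\log p)^2\sum_ja_j^2\le C(\log p)^2\,\Theta\sqrt p\le p^{1/2+o(1)},\tag{16}
$$
and (15) follows from (4).

Let $\gamma=0$ and $t\le1/2$. Then (7) and (15) give
$$
t-o_p(1)\le\hat t\le\max(t,1/3)+o_p(1).
$$
This proves the consistency in Theorem 3(i), and Theorem 3(ii). If $t>1/3$, then
$$
\limsup_n\sqrt{2v\log s}/m\le\sqrt{2t(1-t)}<2t=\kappa_c .
$$
So (8) holds, $\hat t-t=O_p(m^{-2})$, and (1) follows. Reflection handles $t>1/2$.

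Let $\gamma=1/2$. Now (15) gives $\limsup_n\sqrt{2v\log s}/m\le2^{-1/2}<1=\kappa_c$. This proves the rate in Theorem 4 for every $t$.

**Coverage.** Pass to a subsequence on which $\sqrt{v\log p}/m\to\kappa_\infty$. By (4), $\kappa_\infty\le2^{-1/2}$, and on $\mathcal E$ we have $\tilde\kappa=\kappa_\infty+o_p(1)$. Also $\kappa_{\hat j}\le\kappa_\infty+o_p(1)$. This follows from (11), together with (16) if $\kappa_\infty>0$ and with $s\le p$ if $\kappa_\infty=0$.

By (14) and the monotonicity in Proposition 2.1, for every $z>0$,
$$
\limsup_n\Pr(|\hat U|\ge z)\le Q_{\kappa_\infty}\{r:|r|\ge z\}.
$$
The function $c_\alpha$ is continuous, and $\hat t(1-\hat t)\stackrel p\to v$. The coverage bound follows.

For equality, take $s$ as in Theorem 3(iii), with $a_j=\sqrt{v\log p}$ on $\mathcal A$ and $a_j=0$ elsewhere. Lemma 5.5 gives $M_{1/2}\ge\{2+o_p(1)\}\sqrt{\log p}$, so $\log(1/P_{1/2})\ge c\log p$ with probability tending to one. On the other hand, $\log(1/P_S)=O_p(\sqrt{\log p})$, and thus $\Pr(\mathcal E)\to1$. Theorem 2 shows that $\hat\kappa$ and $\tilde\kappa$ both tend to $1/2$, so the coverage tends to $1-\alpha$.

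**Theorem 3(iii).** Here $\Theta\asymp(\log p)^{1/4}$. By Proposition 3.1, $P_S\stackrel p\to0$, $\hat\tau_S/n\stackrel p\to t$ and $\log(1/P_S)=O_p(\sqrt{\log p})$.

By Lemma 5.5, $\max_{j\in\mathcal A}|G_j|/\sqrt{\log p}$ converges uniformly in probability to the function $\psi$ of Section 5.2 with
$$
z=1,\qquad\alpha=\frac{(1-t)(1-2x)}{2\sqrt{x(1-x)}} .
$$
This choice makes $\psi'(x)=0$. So $x$ is the unique maximizer, and (5) gives $\psi(x)^2=(1-x)/(4x)$. Therefore
$$
\frac{2H^2}{\log p}\stackrel p\to\frac{1-x}{2x}>1 .
$$
It follows that $P_0\stackrel p\to0$, and by Lemma 5.3 the winner is active with probability tending to one. This gives the stated order of $P_0$ and $\hat\tau_0/n\stackrel p\to x$. Finally $\Pr(P_0<P_S)\to1$, so $\hat\tau/n\stackrel p\to x$. ∎

### 5.6 Some useful lemmas

**Lemma 5.1.** *Under Assumptions 1–3, the data and the bridges can be constructed on one probability space so that*
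$$
\max_j\sup_x|v^\gamma C_{\gamma,j}(\lfloor nx\rfloor)-G_j(x)|=o_p(L^{-1/2}).
$$

*Proof.* The theorem of Komlós, Major and Tusnády (1976) couples the partial sums of one innovation coordinate with a Brownian motion. The maximal error up to time $n$ exceeds $C\log n+z$ with probability at most $Ce^{-cz}$.

Apply this coupling independently to the $p$ coordinates. At each time the errors are independent and centered, with sub-exponential norm $O(\log n)$. The rows of $\Sigma^{1/2}$ have bounded Euclidean norm. Bernstein's inequality and a union bound therefore show that, after multiplication by $\Sigma^{1/2}$, the errors are uniformly $O_p(\log^2n)$.

The Beveridge–Nelson decomposition (Phillips and Solo, 1992) gives
$$
\sum_{i\le k}\epsilon_i=b\,\Sigma^{1/2}\sum_{i=1}^kZ_i+\tilde\epsilon_0-\tilde\epsilon_k,\qquad\tilde\epsilon_k=\Sigma^{1/2}\sum_{h\ge0}\Big(\sum_{l>h}b_l\Big)Z_{k-h}.
$$
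The entries of $\tilde\epsilon_k$, and the Brownian oscillations over unit intervals, are uniformly $O_p(\sqrt{\log n})$.

Since $w\le C(n/\lambda_n)^{1/2}$, the total error with the true $\sigma_j$, including rounding, is
$$
O_p(\lambda_n^{-1/2}\log^2n+\sqrt L/\lambda_n)=o_p(L^{-1/2}).
$$
By Lemma 5.2, $\max_j\sup|G_j|=O_p(\sqrt L)$. Replacing $\sigma_j$ by $\hat\sigma_j$ therefore costs another $o_p(L^{-1/2})$. ∎

**Lemma 5.2.** *For a standard Brownian bridge $B$ and $z\ge1$,*
$$
\Pr(\sup|B|>z)\le2e^{-2z^2},\qquad
\Pr\Big(\sup_{\lambda_n/n\le x\le1-\lambda_n/n}\frac{|B(x)|}{\sqrt{x(1-x)}}>z\Big)\le CT_nz\,e^{-z^2/2}.
$$

*Proof.* The first bound is the reflection principle. In the time $r=\log\{x/(1-x)\}$, the standardized bridge has the law of the stationary Ornstein–Uhlenbeck process $e^{-r/2}\mathbb W(e^r)$ on an interval of length $T_n$. On a subinterval of length $z^{-2}$, reflection bounds the crossing probability by $4\bar\Phi(ze^{-1/(2z^2)})\le Cz^{-1}e^{-z^2/2}$. Sum over the subintervals. ∎

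**Lemma 5.3.** *Let $\mathcal E_n$ be events such that $P_\gamma\mathbb I(\mathcal E_n)\stackrel p\to0$. Outside a set of vanishing probability, on $\mathcal E_n$ the unrestricted winner is active and $v^\gamma M_\gamma=H+o_p(1)$. If $\liminf_n\Pr(\mathcal E_n)>0$, then (4) holds.*

*Proof.* Let $M'$ be the statistic computed from the inactive series. Their drifts are at most $1/\log p$, because $wg\le1$. Lemmas 5.1 and 5.2 and a union bound show that $2M'^2-\log(2p)$ is bounded above in probability if $\gamma=0$. The same holds for $A_nM'-D_n$ if $\gamma=1/2$.

The $p$-value formula evaluated at $M'$ is thus bounded away from zero in probability, which proves the first claim. For large $n$, $P_\gamma\le1/2$ implies $(v^\gamma M_\gamma)^2\ge2v_\gamma\log p$. Together with $H=m+O_p(1)$, this gives (4). ∎

**Lemma 5.4.** *Let $\xi\sim N(0,R)$, and let $N=\sum_j\mathbb I(\xi_j>z_j)$, summed over any nonempty set of indices. Then $\Pr(N=0)\le\lambda_{\max}(R)/\mathbb EN$.*

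*Proof.* Expand each indicator in normalized Hermite polynomials, and let $c_k$ be the vector of $k$th coefficients. Then $\operatorname{var}N=\sum_{k\ge1}c_k^\top R^{\circ k}c_k$, where $R^{\circ k}$ is the entrywise power. Schur's inequality gives $\lambda_{\max}(R^{\circ k})\le\lambda_{\max}(R)$. Hence $\operatorname{var}N\le\lambda_{\max}(R)\,\mathbb EN$, and Chebyshev's inequality applies. ∎

**Lemma 5.5.** *For any deterministic nonempty sets $\mathcal B\subset\{1,\dots,p\}$,*
$$
\sup_x\Big|\max_{j\in\mathcal B}B_j(x)-\sqrt{2x(1-x)\log|\mathcal B|}\Big|=o_p(\sqrt{\log p}).
$$
*The same holds with $|B_j(x)|$ in place of $B_j(x)$.*

*Proof.* Fix $x$. If $\log|\mathcal B|=o(\log p)$, both terms are $o_p(\sqrt{\log p})$. Otherwise, along subsequences, the upper bound is a union bound and the lower bound follows from Lemma 5.4.

For fixed $h>0$, Gaussian concentration and a union bound give
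$$
\max_j\sup_{|x-x'|\le h}|B_j(x)-B_j(x')|\le C\sqrt{h\log p}
$$
with probability tending to one. Apply the pointwise result on a grid of mesh $h$, and let $h\to0$. ∎

**Lemma 5.6.** *Let $u\ge1$, $z\le u$ and $\Delta=(u^2-z_+^2)/(2v)$. Then*
$$
\Pr(H_j>u\mid y_j=z)\le C(1+\Delta)e^{-\kappa_c\Delta}+CT_nu\,e^{-u^2/(2v)}.
$$

*Proof.* By (2), the probability increases with $z$, so we may assume $z\ge0$.

Let $\gamma=0$. On each side of $t$, the path is a Brownian bridge from $z$ to $0$ over an interval of length $T\le2v/\kappa_c$. It crosses $u$ with probability $\exp\{-2u(u-z)/T\}\le e^{-\kappa_c\Delta}$.

Let $\gamma=1/2$, and put $\bar z=z/\sqrt v$ and $\bar u=u/\sqrt v\ge2$. On each side of $t$, in logit time, $G_j/\sqrt v$ is the Ornstein–Uhlenbeck process of Lemma 5.2 started at $\bar z$. It reaches $\bar u$ before $0$ with probability
$$
\frac{\int_0^{\bar z}e^{r^2/2}dr}{\int_0^{\bar u}e^{r^2/2}dr}\le C\,\frac{1+\bar u}{1+\bar z}\,e^{-\Delta}\le C(1+\Delta)e^{-\Delta}.
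$$
After reaching $0$, its probability of crossing $\bar u$ in the remaining time is at most twice the stationary crossing probability, by monotonicity in the starting point. Lemma 5.2 bounds the latter. ∎
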